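\documentclass[12pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsthm,amsfonts,amssymb,amsmath,bm}
\usepackage{microtype}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\done}{\hfill\rule{.125in}{.125in}}

\begin{document}

\thispagestyle{empty}

\begin{center}
{\LARGE The Empirical Content of Equilibrium Flows}

\bigskip
\bigskip

Claude. Autonomous unpublished manuscript

\bigskip
\end{center}

\noindent{\bf Abstract~~}
In the equilibrium flow problem of Galichon, Samuelson and Vernet, suppose that prices and exit flows are observed at some nodes, while the rest of the network is unknown but fixed. We show that a finite data set with constant total quantity and no price ties is generated by some network if and only if it satisfies one linear inequality for each submodular function on the set of \emph{observations}. The same inequalities characterize the continuous supply functions that networks approximate. Locally they add nothing to strict gross substitutes: a continuously differentiable supply function with constant total and negative cross-price derivatives can be approximated near every price vector. Globally they cannot be reduced to conditions on boundedly many observations, even when the number of observed nodes is a fixed (large) constant. In contrast, a single supplier with a submodular capacity constraint can approximate every continuous weak gross substitutes supply function with constant total.

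\bigskip

{\small\tableofcontents}

\clearpage
\setcounter{page}{1}

\begin{center}
{\LARGE The Empirical Content of Equilibrium Flows}
\end{center}

\section{Introduction}

The equilibrium flow problem is a common framework for matching with imperfectly transferable utility, hedonic pricing and minimum-cost flows. Galichon, Samuelson and Vernet show that its supply correspondence has a gross substitutes property \cite{GSVa}, and they study the existence of equilibrium in a given network \cite{GSVb}. We take up the converse question. Given prices and quantities at some nodes, when does there exist a network in which they are all equilibria? This is the question that Afriat \cite{Afriat} answered for utility maximization, and that Debreu \cite{Debreu} and Brown and Matzkin \cite{BM} answered for exchange economies.

Theorems \ref{data} and \ref{function} answer it for finite data sets without price ties and for continuous supply functions. The restrictions are explicit linear inequalities, indexed by submodular functions on the set of observations. Gross substitutes is the case of two observations, and so plays the role of the weak axiom of revealed preference. The full family is the strong axiom.

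We then use the characterization to see how far the two axioms differ. Theorem \ref{local} shows that, under strict gross substitutes, there is no further local restriction, and hence no counterpart of Slutsky symmetry. Theorem \ref{long} shows that, for a fixed large number of observed nodes, arbitrarily many observations may be needed to reject the model. Theorem \ref{hub} identifies a model whose content is exactly the weak axiom.

Earlier work on what networks can express deals mainly with optimization problems. Ostrovsky and Paes Leme \cite{OPL}, answering a question of Hatfield and Milgrom \cite{HM}, show that assignment problems with endowments do not generate all gross substitutes valuations. Husi\'c, Loho, Smith and V\'egh \cite{HLSV} show that adding matroids does not suffice either. \v{Z}ivn\'y, Cohen and Jeavons \cite{ZCJ} show that minimum cuts do not express all submodular functions. These arguments rest on a value function, which an equilibrium flow problem generally lacks. Echenique, Lee, Shum and Yenmez \cite{ELSY} test stability when the matching itself is observed, whereas here no internal flow is observed. The closest relative of Theorem \ref{data} that we know is in circuit complexity, where Robere and Zuiddam \cite{RZ} use duality to characterize the amortized size of comparator circuits by submodular complexity measures.

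\section{Equilibrium Flows with Hidden Nodes}

\subsection{Formulation}

\paragraph{Equilibrium flows.} We follow \cite{GSVa,GSVb}. A problem $(\mathcal Z,\mathcal A,G)$ consists of a finite directed graph and a connection function $G_{xy}:\R\to\R$ for each arc $xy$. Connection functions are continuous and strictly increasing throughout. Exit flows $q\in\R^{\mathcal Z}$, internal flows $\mu\in\R^{\mathcal A}_+$ and prices $p\in\R^{\mathcal Z}$ form an \emph{equilibrium} if

\medskip

(i) $\sum_{x:xz\in\mathcal A}\mu_{xz}-\sum_{y:zy\in\mathcal A}\mu_{zy}=q_z$ at each node $z$;

(ii) $p_x\ge G_{xy}(p_y)$ on each arc $xy$;

(iii) $p_x=G_{xy}(p_y)$ whenever $\mu_{xy}>0$.

\paragraph{Observed and hidden nodes.} Fix a set $\T$ of $n\ge2$ \emph{observed} nodes. A \emph{network} is a problem with $\T\subseteq\mathcal Z$, together with a fixed exit flow at each of the other nodes, which we call \emph{hidden}. Its \emph{response} $\mathsf Q(p)$ at $p\in\R^\T$ is the set of $q\in\R^\T$ such that some equilibrium has prices $p$ and exit flows $q$ on $\T$, and the fixed exit flows elsewhere. Hidden prices adjust freely. By (i), the total $\sum_{z\in\T}q_z$ is a constant, which we normalize to zero.

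\paragraph{Simple networks.} Our constructions use only networks of a special form, which we call \emph{simple}. Their nodes are markets, sellers and buyers. All observed nodes are markets, and hidden markets have exit flow zero. A seller has a negative exit flow and one arc, leading to a market. A buyer has a positive exit flow and arcs from one or two markets. There are no other arcs, and each connection function is the identity outside a bounded interval. A simple network is thus a hedonic model in which no buyer considers more than two goods.

\subsection{Data and Supply Functions}

A \emph{data set} is a finite family $(p^k,q^k)_{k\in K}$ in $\R^\T\times\R^\T$ such that $\sum_zq^k_z=0$ for all $k$ and there are \emph{no ties}: $p_z^k\ne p_z^l$ for all $z$ and all $k\ne l$. A network \emph{generates} the data if $q^k\in\mathsf Q(p^k)$ for all $k$. We write $\mathbf p_z=(p_z^k)_{k\in K}$ and $\mathbf q_z=(q_z^k)_{k\in K}$ for the records of node $z$.

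A \emph{supply function} is a continuous map $Q$ from an open set $\Omega\subseteq\R^\T$ to $\R^\T$ with $\sum_zQ_z=0$. It satisfies \emph{weak gross substitutes} if $Q_z$ is nonincreasing in $p_w$ for $w\ne z$. A \emph{sample} of $Q$ is a data set with $q^k=Q(p^k)$.

\begin{definition}[{\bf Approximation by Networks}]\label{approx}
A supply function $Q$ is approximable by networks if, for every compact $C\subset\Omega$ and every $\varepsilon>0$, some network has the following property. For all $p\in C$, the set $\mathsf Q(p)$ is nonempty and each $q\in\mathsf Q(p)$ satisfies $\|q-Q(p)\|_\infty\le\varepsilon$.
\end{definition}

\section{Existence of a Network}

\subsection{Submodular Tests}

A \emph{test} on a finite set $K$ is a function $f:2^K\to\R$ with $f(\emptyset)=0$ that is submodular, meaning that $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$. It is \emph{normalized} if $f(K)=0$. A \emph{ranking} $\sigma$ is a linear order on $K$. Its \emph{top segments} are the sets whose elements are all ranked above the remaining ones. The \emph{weight} of $k$ under $\sigma$ is
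\[
\phi^f(\sigma)_k=f(S\cup\{k\})-f(S),\qquad\text{where $S$ is the set ranked above $k$.}
\]
The weights sum to $f(K)$. For $x\in\R^K$ write $x(S)=\sum_{k\in S}x_k$, and let $e_k$ be the $k$th unit vector. A ranking is \emph{consistent} with $t\in\R^K$ if it puts $k$ above $l$ whenever $t_k>t_l$.

We use the following facts, due to Edmonds \cite{Edmonds} and Lov\'asz \cite{Lovasz}. Each $\phi^f(\sigma)$ belongs to the base polytope
\[
\mathcal B(f)=\{x\in\R^K: x(S)\le f(S)\text{ for all }S,\ x(K)=f(K)\}.
\]
The maximizers of $x\cdot t$ over $\mathcal B(f)$ are the convex combinations of the vectors $\phi^f(\sigma)$ with $\sigma$ consistent with $t$. If $f$ is normalized, the maximum is
\begin{equation}\label{lovasz}
\hat f(t)=\int_\R f(\{k:t_k>s\})\,ds .
\end{equation}
We also need a standard description of the weights (see \cite{PRW}).

\begin{lemma}\label{swap}
Attach to each ranking $\sigma$ a vector $\phi(\sigma)\in\R^K$. Then the following are equivalent.

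[\ref{swap}.1] There is a test $f$ with $\phi=\phi^f$.

[\ref{swap}.2] For all $\sigma$ and $\tau$, the difference $\phi(\tau)-\phi(\sigma)$ is a nonnegative combination of vectors $e_j-e_i$ such that $i$ is above $j$ in $\sigma$ and $j$ is above $i$ in $\tau$.

[\ref{swap}.3] This holds whenever $\sigma$ and $\tau$ differ by a swap of two adjacent elements.
\end{lemma}

\paragraph{Proof.} Suppose that $i$ is immediately above $j$, and let $S$ be the set above both. Swapping them changes $\phi^f$ by $c(e_j-e_i)$, where
\[
c=f(S\cup\{i\})+f(S\cup\{j\})-f(S)-f(S\cup\{i,j\}).
\]
Submodularity is equivalent to the nonnegativity of all these numbers. Hence [\ref{swap}.1] implies [\ref{swap}.3]. Conversely, assume [\ref{swap}.3] and set $f(S)=\phi(\sigma)(S)$ for any $\sigma$ having $S$ as a top segment. This is well defined, because two such rankings are connected by swaps within $S$ and within its complement. Then $\phi=\phi^f$ and every $c$ is nonnegative. Finally, [\ref{swap}.3] implies [\ref{swap}.2], because $\sigma$ can be turned into $\tau$ by adjacent swaps of pairs on which the two disagree.\done

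\subsection{The Characterization Result}

Given a data set, let $\sigma_z$ rank the observations by the price at node $z$, highest first.

\begin{theorem}\label{data}
For a data set (without ties), the following are equivalent.

[\ref{data}.1] Some network generates the data.

[\ref{data}.2] Every test $f$ on $K$ satisfies
\begin{equation}\label{axiom}
\sum_{z\in\T}\phi^f(\sigma_z)\cdot\mathbf q_z\ \ge\ 0 .
\end{equation}

[\ref{data}.3] Some simple network generates the data.
\end{theorem}

\begin{theorem}\label{function}
A supply function is approximable by networks if and only if each of its samples satisfies \eqref{axiom} for every test.
\end{theorem}

The proofs occupy Sections \ref{necessity}--\ref{closing}. The left side of \eqref{axiom} is linear in $f$, so the condition can be checked by a linear program in $2^{|K|}$ variables. Since $\sum_z\mathbf q_z=0$, it is unchanged when $f(K)|S|/|K|$ is subtracted from $f(S)$. We may therefore restrict attention to normalized tests.

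\begin{remark}[{\bf Two observations}]\label{two}
Take two observations $(p,q)$ and $(p',q')$. The normalized tests are the functions with $f(\{1\})+f(\{2\})\ge0$, and \eqref{axiom} reduces to $\sum_{z:p'_z>p_z}(q'_z-q_z)\ge0$. In particular,
\begin{equation}\label{pair}
p'_z>p_z\ \text{ and }\ p'_w<p_w\text{ for all }w\ne z\quad\Longrightarrow\quad q'_z\ge q_z .
\end{equation}
For a supply function on an open box, \eqref{pair} and continuity give weak gross substitutes. Conversely, weak gross substitutes gives the two-observation inequality, by moving from $p$ to $p\vee p'$ and then to $p'$.
\end{remark}

\begin{remark}[{\bf A test with six observations}]\label{six}
If $f$ is the rank function of a matroid, then $\phi^f(\sigma)$ is the indicator of the basis chosen greedily along $\sigma$. We illustrate with the matroid of the complete graph on four vertices, the classical example of a matroid that no network induces (see \cite{HLSV,OPL}).

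Let $\T=\{1,2,3,4\}$, and identify each pair of nodes with its indicator vector. The six pairs form two paths, $P=\{12,13,24\}$ and $P'=\{34,14,23\}$. Let $h$ be the multilinear polynomial equal to $1$ on $P$, to $-1$ on $P'$, and to $0$ at the other vertices of the unit cube. Set
\[
Q_z(p)=4p_z-\sum_wp_w-\tfrac34\,s_z\,h(p),\qquad s=(1,1,-1,-1).
\]
On the cube $|\partial h/\partial p_w|\le1$, so all cross-price derivatives are at most $-1/4$.

Let $f$ be the rank function of the matroid on the six pairs whose bases are the complements of spanning trees. Both paths are bases, and the three pairs containing a given node form a circuit. Move the six price vectors slightly into the open cube, so that the rankings at nodes $1,2,3,4$ begin with
\[
(12,13,14,24),\quad(12,24,23,13),\quad(34,23,13,14),\quad(34,14,24,23).
\]
The greedy bases are $P,P,P',P'$. In the limit, each node contributes $2+2-2-9/4<0$ to \eqref{axiom}. Thus $Q$ is not approximable by networks on $(0,1)^4$.
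\end{remark}

\subsection{Networks Pass Every Test}\label{necessity}

We show that [\ref{data}.1] implies [\ref{data}.2]. Take an equilibrium of the whole network for each observation. At every node $v$, let $\sigma_v$ rank the observations by price. Ties at hidden nodes are broken by one fixed order on $K$, the same at all nodes.

Let $f$ be normalized and put $\phi_v=\phi^f(\sigma_v)$. At a hidden node $\mathbf q_v$ is constant, so $\phi_v\cdot\mathbf q_v=0$. Condition (i) therefore gives
\begin{equation}\label{parts}
\sum_{z\in\T}\phi_z\cdot\mathbf q_z=\sum_{v\in\mathcal Z}\phi_v\cdot\mathbf q_v=\sum_{xy\in\mathcal A}(\phi_y-\phi_x)\cdot(\mu^k_{xy})_{k\in K}.
\end{equation}
By Lemma \ref{swap}, the term of arc $xy$ is a nonnegative combination of differences $\mu_{xy}^j-\mu^i_{xy}$, where $i$ is above $j$ at $x$ and $j$ is above $i$ at $y$. For such a pair,
\[
p_x^i\ \ge\ p_x^j\ \ge\ G_{xy}(p_y^j)\ \ge\ G_{xy}(p_y^i).
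\]
The first or the last inequality is strict, since a pair tied at both nodes is ranked the same way at both. By (iii), $\mu^i_{xy}=0$. Every term in the last sum of \eqref{parts} is thus nonnegative.\done

\subsection{Building the Network}

We show that [\ref{data}.2] implies [\ref{data}.3], which completes the proof of Theorem \ref{data}. We create every kind of hidden node that could be useful and apply Farkas' lemma, a device used for valued constraints by Cohen, Cooper and Jeavons \cite{CCJ}.

The markets are the observed nodes and one hidden market for each ranking of $K$. Give that hidden market any distinct prices $(p^k)_{k\in K}$ that induce its ranking. For distinct markets $u,v$ and a set $S\subseteq K$, call $(u,v,S)$ \emph{admissible} if
\[
j\in S,\quad i\notin S,\quad p^j_v<p_v^i\qquad\Longrightarrow\qquad p_u^j<p_u^i .
\]

\begin{lemma}\label{buyer}
If $(u,v,S)$ is admissible, there is a buyer for whom conditions (ii) and (iii) hold when she buys only from $u$ in the observations of $S$, and only from $v$ in the others.
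\end{lemma}

\paragraph{Proof.} We seek a connection function $G$ with $G(p_v^k)>p_u^k$ for $k\in S$ and $G(p^k_v)<p^k_u$ for $k\notin S$. These are lower and upper bounds at distinct points, and admissibility says that each lower bound is smaller than every upper bound to its right. We can therefore choose the values from left to right, each above the previous value and its own lower bound, and below all upper bounds at or to the right of its point. Interpolate linearly, and join the graph to the diagonal far enough out on both sides.

The buyer $b$ has arcs $ub$ and $vb$, with $G_{ub}=G$ and with $G_{vb}$ the identity. Her price is $p_b^k=\min\{G^{-1}(p_u^k),p_v^k\}$.\done

\bigskip

Consider arrays with one row in $\R^K$ for each market. Let $\mathcal C$ be the convex cone generated by two kinds of arrays. The first kind has $-\one_S$ in row $u$, $\one_S$ in row $v$ and zeros elsewhere, for an admissible $(u,v,S)$. The second has $\pm\one_K$ in a single row and zeros elsewhere. The \emph{target} is the array with row $\mathbf q_z$ at each observed node and zeros at the hidden markets.

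Suppose the target is not in $\mathcal C$. Farkas' lemma gives vectors $\phi_v\in\R^K$ such that
\[
\phi_v(K)=0,\qquad(\phi_v-\phi_u)(S)\ge0\ \text{ for admissible }(u,v,S),\qquad\sum_{z\in\T}\phi_z\cdot\mathbf q_z<0 .
\]
If $u$ and $v$ have the same ranking, every $S$ is admissible in both directions, so $\phi_u=\phi_v$. Suppose next that the ranking of $v$ comes from that of $u$ by moving $j$ above its neighbor $i$. Then $S$ is admissible unless $i\in S$ and $j\notin S$. Taking $S=\{k\}$ and $S=K\setminus\{k\}$ for $k\ne i,j$, and then $S=\{j\}$, shows that $\phi_v-\phi_u$ is a nonnegative multiple of $e_j-e_i$. By Lemma \ref{swap}, the $\phi_v$ are the weights of a test. This contradicts \eqref{axiom}.

Hence the target is a nonnegative combination of the generators. For each generator of the first kind with coefficient $c>0$, add the buyer of Lemma \ref{buyer} with exit flow $c$. She contributes $-c\one_S$ to the net inflow at $u$ and $c\one_S-c\one_K$ to that at $v$. At each market, the target now differs from the total contribution of the buyers by an amount that is the same in all observations. Make up this amount with a seller or a one-arc buyer, whose connection function is the identity and whose price is that of the market. Every observation is then an equilibrium of the resulting simple network.\done

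\subsection{From Data to Supply Functions}\label{closing}

To approximate a function we need equilibria at prices outside the sample.

\begin{lemma}\label{exist}
If the response of a simple network is nonempty at one price vector, it is nonempty at every $p\in\R^\T$.
\end{lemma}

\paragraph{Proof.} Choose $M>\|p\|_\infty$ so that every connection function fixes $M$ and $-M$. Consider a game in which an auctioneer sets the prices of the hidden markets in $[-M,M]$ to maximize the value of their excess demand. Each buyer $b$ divides her purchases among those of her markets $u$ that minimize $G_{ub}^{-1}(p_u)$. Kakutani's theorem gives a profile of mutual best replies. In it, a hidden market with positive excess demand has price $M$, and one with negative excess demand has price $-M$.

Let $U$ be the set of markets with price $M$. They are all hidden and have nonnegative excess demand. A buyer with one market in $U$ and one outside buys nothing from $U$. Total purchases from $U$ are thus as small as they can be. In particular they are no larger than in the given equilibrium, where the markets in $U$ clear. Hence each market in $U$ clears. The symmetric argument applies to the markets with price $-M$. Giving each buyer and seller the price at which the arcs she uses are tight yields an equilibrium.\done

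\paragraph{Proof of Theorem \ref{function}.} If $Q$ is approximable, each sample is a limit of data sets with the same prices that are generated by networks. It therefore satisfies \eqref{axiom}.

Conversely, fix $C$ and $\varepsilon$, and measure distances in the maximum norm. Choose $\eta>0$ so that $p'\in\Omega$ and $\|Q(p')-Q(p)\|_\infty\le\varepsilon/n$ whenever $p\in C$ and $\|p'-p\|_\infty\le2\eta$. Take a sample such that every point within $\eta$ of $C$ is at distance less than $\eta$ from a sampled price vector. Ties can be avoided by a small perturbation. By Theorem \ref{data} a simple network generates the sample, and by Lemma \ref{exist} its response is never empty.

Let $p\in C$, $q\in\mathsf Q(p)$ and $z\in\T$. Raise $p_z$ by $\eta$, lower the other prices by $\eta$, and take a sampled $p'$ at distance less than $\eta$ from the result. Then \eqref{pair} gives
\[
q_z\le Q_z(p')\le Q_z(p)+\varepsilon/n .
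\]
This holds for every $z$, and both $q$ and $Q(p)$ sum to zero. Hence $\|q-Q(p)\|_\infty\le\varepsilon$.\done

\section{The Strength of the Restrictions}

\subsection{No Local Restrictions}

The response of a minimum-cost flow problem is the subdifferential of a convex function, so its smooth limits have symmetric Jacobians. One might expect some weaker condition on derivatives to survive when connection functions are nonlinear. Under strict gross substitutes, none does.

\begin{theorem}\label{local}
Let $Q$ be a supply function on $\Omega$. Let $A$ be a matrix with zero column sums and with $A_{zw}\le-a<0$ for $z\ne w$. If each coordinate of $Q(p)-Ap$ is Lipschitz on $\Omega$, for the Euclidean norm, with constant $a/(2n+8)$, then $Q$ is approximable by networks.

In particular, a continuously differentiable supply function whose cross-price derivatives are all negative at $p^0$ is approximable by networks on some ball around $p^0$.
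\end{theorem}

The function of Remark \ref{six} is thus approximable near each point of the open cube, although it is not approximable on the cube.

The proof requires a bound on the effect of a nonlinear perturbation that does not grow with the number of observations. The next lemma provides it. For $n=1$, inequalities of this form are familiar from nonlinear potential theory \cite{BP}. For general $n$ we observe that a certain function built from $\hat f$ is a subsolution of the wave equation, and we integrate it against one of the kernels of Riesz \cite{Riesz}.

\begin{lemma}\label{wave}
Let $f$ be a normalized test on $K$, and let $p^k\in\R^\T$ and $\mathbf h\in\R^K$ satisfy $|h^k-h^l|\le\|p^k-p^l\|_2$ for all $k,l$. With $\mathbf s=\sum_w\mathbf p_w$,
\[
\hat f\Big(\mathbf s+\frac{\mathbf h}{n+4}\Big)+\hat f\Big(\mathbf s-\frac{\mathbf h}{n+4}\Big)\ \le\ 2\sum_{w\in\T}\hat f(\mathbf p_w).
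\]
\end{lemma}

\paragraph{Proof.} For a function $F$ on $\R^K$, and for $x\in\R^\T$ and $t\in\R$, set
\[
\Psi_F(x,t)=F\Big(\sum_w(1+x_w)\mathbf p_w+t\mathbf h\Big)+F\Big(\sum_w(1+x_w)\mathbf p_w-t\mathbf h\Big).
\]
By \eqref{lovasz}, the function $\hat f$ is submodular on $\R^K$ and is unchanged when a multiple of $\one_K$ is added to its argument. Both properties pass to the convolution $F$ of $\hat f$ with a smooth, compactly supported probability density. The Hessian of $F$ therefore has nonpositive off-diagonal entries and zero row sums. At each point its quadratic form is
\[
v\mapsto\sum_{\{k,l\}}c_{kl}(v_k-v_l)^2,\qquad c_{kl}\ge0 .
\]
Since $(h^k-h^l)^2\le\sum_w(p^k_w-p^l_w)^2$, it follows that
\begin{equation}\label{sub}
(\partial_t^2-\Delta_x)\Psi_F\le0 .
\end{equation}

For $0\le t\le1$, let $u(x,t)=\max\{(1-t)^2-\|x\|_2^2,\,0\}$. The function $u^2$ has a Lipschitz gradient, and direct differentiation gives
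\[
(\partial_t^2-\Delta_x)u^2=4(n+3)u\ \text{ almost everywhere},\qquad\partial_t(u^2)(x,0)=-4u(x,0).
\]
Multiply \eqref{sub} by $u^2$ and integrate by parts twice over $\R^\T\times[0,1]$. There are no boundary terms at $t=1$, and $\partial_t\Psi_F(x,0)=0$ because $\Psi_F$ is even in $t$. We obtain
\begin{equation}\label{mean}
(n+3)\int_0^1\!\!\int\Psi_F(x,t)\,u(x,t)\,dx\,dt\ \le\ \int\Psi_F(x,0)\,u(x,0)\,dx .
\end{equation}
Letting the density shrink to a point shows that \eqref{mean} also holds for $F=\hat f$, which we now assume.

Put $m=\int u(x,0)\,dx$, so that $\int u(x,t)\,dx=m(1-t)^{n+2}$. Then $(n+3)u/m$ is a probability density on $\R^\T\times[0,1]$ with mean $(0,1/(n+4))$. Since $\Psi_F$ is convex, the left side of \eqref{mean} is at least $m\Psi_F(0,1/(n+4))$. On the right side we have $1+x_w\ge0$ wherever $u>0$. As $\hat f$ is convex and positively homogeneous, $\Psi_F(x,0)\le2\sum_w(1+x_w)\hat f(\mathbf p_w)$ there. By symmetry in $x$, the right side is at most $2m\sum_w\hat f(\mathbf p_w)$.\done

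\paragraph{Proof of Theorem \ref{local}.} Fix a sample and a normalized test $f$, and put $\phi_z=\phi^f(\sigma_z)$. Define
\[
d_{zw}=\hat f(\mathbf p_w)-\phi_z\cdot\mathbf p_w=(\phi_w-\phi_z)\cdot\mathbf p_w\ge0,\qquad D_z=\sum_wd_{zw}.
\]
Write $\mathbf q_z=\sum_wA_{zw}\mathbf p_w+\mathbf r_z$. Since the columns of $A$ sum to zero, the linear part contributes to \eqref{axiom} the amount
\[
\sum_{z,w}A_{zw}\,\phi_z\cdot\mathbf p_w=\sum_{z\ne w}(-A_{zw})\,d_{zw}\ \ge\ a\sum_zD_z .
\]

Now let $\mathbf h$ be as in Lemma \ref{wave}. Bound the two terms on the left side of that lemma from below by taking inner products with $\phi_z$ and $\phi_{z'}$, respectively. This gives
\[
(\phi_z-\phi_{z'})\cdot\mathbf h\le(n+4)(D_z+D_{z'}).
\]
We may take $\mathbf h=-(2n+8)\mathbf r_z/a$, so that $(\phi_z-\phi_{z'})\cdot\mathbf r_z\ge-a(D_z+D_{z'})/2$. Because $\sum_z\mathbf r_z=0$,
\[
\sum_z\phi_z\cdot\mathbf r_z=\frac1n\sum_{z,z'}(\phi_z-\phi_{z'})\cdot\mathbf r_z\ \ge\ -a\sum_zD_z .
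\]
Adding the two contributions gives \eqref{axiom}, and Theorem \ref{function} applies. For the last assertion, let $A$ be the Jacobian at $p^0$ and take a small enough ball.\done

\subsection{No Bound on the Number of Observations}

In consumer theory, the shortest revealed preference cycle of a demand function can be arbitrarily long while the number of goods stays fixed (Shafer \cite{Shafer}). The following is the counterpart for equilibrium flows.

\begin{theorem}\label{long}
Let $n\ge500{,}000$. For every $d\ge2$ there is a supply function on $\R^\T$ such that each sample of at most $d$ observations is generated by a network, while some larger sample is generated by no network.
\end{theorem}

What matters is that $n$ does not depend on $d$. We have not tried to reduce the constant, and we do not know its least value. We first construct a test and a bounded number of rankings. We then show that the resulting inequality does not follow from those with at most $d$ observations.

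\paragraph{The test.} Lubotzky, Phillips and Sarnak \cite{LPS} construct $14$-regular graphs of arbitrarily large girth whose second largest adjacency eigenvalue is at most $2\sqrt{13}$. Take one with girth greater than $2d$ and with $N\ge240$ vertices. Let $K$ be its set of $7N$ edges. For a set $W$ of vertices, let $E(W)$ be the set of edges meeting $W$, and let $e(W)$ be the number of edges inside $W$. Thus $|E(W)|=14|W|-e(W)$. We call $E(v)=E(\{v\})$ the \emph{star} of $v$.

The eigenvalue bound gives $2e(W)\le14|W|^2/N+2\sqrt{13}\,|W|$, and hence
\begin{equation}\label{expand}
e(W)\le4|W|\qquad\text{whenever }|W|\le N/20 .
\end{equation}
In the spirit of the expander matroids of Balcan and Harvey \cite{BH}, define for $S\subseteq K$
\[
\rho(S,W)=|S\cup E(W)|-8|W|,\qquad r(S)=\min\Big\{\frac N{20},\ \min_{|W|\le N/20}\rho(S,W)\Big\}.
\]

\begin{lemma}\label{rank}
The function $r$ is a nondecreasing test, equal to $1$ on singletons. If $|U|\le N/120$ and every vertex has at most two neighbors in $U$, then
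\[
r(E(U))=6|U|-e(U).
\]
\end{lemma}

\paragraph{Proof.} By \eqref{expand}, $\rho(S,W)\ge2|W|$ for every allowed $W$. This gives the values at the empty set and at singletons, and monotonicity is clear.

If $r(S)$ or $r(S')$ equals $N/20$, the submodular inequality follows from monotonicity. Otherwise the minimizers $W$ and $W'$ have fewer than $N/40$ elements each, so $W\cup W'$ is allowed. Since $(S\cap S')\cup E(W\cap W')$ is contained in both $S\cup E(W)$ and $S'\cup E(W')$,
\[
\rho(S\cup S',W\cup W')+\rho(S\cap S',W\cap W')\le\rho(S,W)+\rho(S',W').
\]

Finally, $\rho(E(U),U)=6|U|-e(U)\le N/20$. For any allowed $W$ put $W'=W\setminus U$. At most $2|W'|$ edges join $W'$ to $U$, so by \eqref{expand}
\begin{align*}
\rho(E(U),W)&\ge6|U\cup W'|-e(U\cup W')\\
&\ge6|U|-e(U)+(6-4-2)|W'| .
\end{align*}
\done

\paragraph{The rankings.} A greedy coloring divides the vertices into at most $197$ classes, in each of which distinct vertices are at distance at least three. Splitting these, we obtain at most $197+480=677$ classes of at most $N/240$ vertices each.

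Let $U$ be a class or a union of two classes. The components of the graph induced on $U$ are single vertices and single edges. Call the sets $E(C)$, for components $C$, the \emph{blocks} of $U$. They are disjoint, and Lemma \ref{rank} shows that $r$ is additive over unions of blocks. We use the following rankings of $K$, completed arbitrarily.

\begin{enumerate}
\item For each such $U$, one ranking begins by listing the blocks one after another, and a second lists them in the reverse order.
\item For each class, and each $i\le14$, one ranking begins by listing the stars of the class one after another, starting each star with its $i$th edge.
\end{enumerate}

There are at most $677\cdot678+677\cdot14<500{,}000$ of these. Assign a ranking $\sigma_z$ to each $z\in\T$ so that all of them occur, and put $\phi_z=\phi^r(\sigma_z)\ge0$.

Each edge $k$ has weight at least $1$ in some $\phi_z$. Indeed, take a ranking of the second kind in which $k$ opens the star $E(v)$, and let $S$ be the union of the earlier stars. By submodularity and additivity,
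\[
r(S\cup\{k\})\ge r(S\cup E(v))+r(\{k\})-r(E(v))=r(S)+1 .
\]

\paragraph{Short inequalities.} Let $V$ be the grid $\{1,\dots,|K|\}^\T$. Choose $p^k\in V$, for $k\in K$, without ties and inducing the rankings $\sigma_z$. Identify $k$ with $p^k$, so that $K\subseteq V$, and extend each $\phi_z$ to $V$ by zero.

A \emph{short inequality} for a map $Q:V\to\R^\T$ is an instance of \eqref{axiom} for a list of at most $d$ points of $V$. Repetitions and ties are allowed here, and each node may use any ranking of the list consistent with its prices.

\begin{lemma}\label{grid}
There is a map $Q:V\to\R^\T$ with $\sum_zQ_z=0$ that satisfies every short inequality and has $\sum_z\sum_{k\in K}(\phi_z)_k\,Q_z(p^k)<0$.
\end{lemma}

\paragraph{Proof.} Suppose not. We reach a contradiction in three steps.

\begin{enumerate}
\item \emph{A sum of local terms.} The tests on a finite set form a finitely generated cone, so Farkas' lemma applies. It gives a vector $b\in\R^V$ and finitely many short inequalities, with tests $g_i$, such that
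\[
\phi_z=b+\sum_i\psi_{iz}\qquad\text{for every }z\in\T .
\]
Here $\psi_{iz}\in\R^V$ places the weights used by node $z$ in inequality $i$ on the corresponding points of $V$. For $X\subseteq V$, write $g_i[X]$ for the value of $g_i$ on the entries of its list that lie in $X$. Then $g_i[X]\ge\psi_{iz}(X)$, with equality when $X$ has the form $\{p\in V:p_z\ge s\}$. Hence the submodular function
\[
\Gamma(X)=b(X)+\sum_ig_i[X]
\]
satisfies $\Gamma(X)\ge\phi_z(X)\ge0$, with equality in the first inequality for sets of that form. Moreover, for a fixed node $z$,
\begin{equation}\label{terms}
\Gamma(X)=\sum_{k\in K}(\phi_z)_k\one_{\{k\in X\}}+\sum_i\big(g_i[X]-\psi_{iz}(X)\big).
\end{equation}
Each term of \eqref{terms} is nonnegative and submodular, and depends on the membership in $X$ of at most $d$ points.

\item \emph{One set for each vertex.} For $S\subseteq K$ let $F(S)=\min\{\Gamma(X):X\cap K=S\}$. Then $F$ is submodular, $F(S)\ge\phi_z(S)$, and $F=r$ on the top segments of each $\sigma_z$. If $S\subseteq S'$, submodularity shows that the union of a minimizer for $S$ and a minimizer for $S'$ is a minimizer for $S'$. So there is a largest minimizer $X(S)$, and it increases with $S$. Put $O=X(\emptyset)$ and $L_v=X(E(v))$. We have $\Gamma(O)=0$.

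Let $B_1,\dots,B_m$ be the blocks of some $U$, in the order of its first ranking. The sets $B_1\cup\dots\cup B_i$ and $B_i\cup\dots\cup B_m$ are top segments, as is their union. Submodularity of $F$ and additivity of $r$ therefore give $F(B_i)\le r(B_i)$. For $i\ne j$, the weights of the first ranking give $F(B_i\cup B_j)\ge r(B_i)+r(B_j)$. Hence
\[
\Gamma\big(X(B_i)\cap X(B_j)\big)\le F(B_i)+F(B_j)-F(B_i\cup B_j)\le0 .
\]
This intersection is thus a minimizer for $\emptyset$. It contains $O$, so it equals $O$.

Each star is a block of its class. The stars of two distinct nonadjacent vertices lie in different blocks of the union of their classes. For adjacent vertices, $L_u\cap L_v$ contains the edge $uv$, which has weight at least $1$ in some $\phi_z$. In summary, for distinct $u$ and $v$,
\begin{equation}\label{summary}
\begin{gathered}
\Gamma(L_v)\le6,\qquad L_u\cap L_v=O\ \text{ if }uv\notin K,\\
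\Gamma(L_u\cap L_v)\ge1\ \text{ if }uv\in K .
\end{gathered}
\end{equation}

\item \emph{Each term sees a forest.} Let $\gamma$ be a term of \eqref{terms}, depending on a set $J$ of at most $d$ points. Since all terms are nonnegative and $\Gamma(O)=0$, we have $\gamma(O)=0$. Call a vertex $v$ \emph{active} if $L_v\setminus O$ meets $J$. If $v$ is not active, then $\gamma(L_v)=\gamma(L_u\cap L_v)=0$ for all $u$.

The graph has no triangles, so by \eqref{summary} a point outside $O$ lies in at most two of the sets $L_v$. There are thus at most $2d$ active vertices, and by the girth condition they induce a forest. Order them so that each has at most one earlier neighbor. Starting from $O$, add the sets $L_v$ in this order. The set $L_v$ meets the union formed so far in $L_u\cap L_v$ if $v$ has an earlier neighbor $u$, and in $O$ otherwise. Apply submodularity at each step. Since $\gamma$ is nonnegative on the final union,
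\[
0\le\sum_v\gamma(L_v)-\sum_{uv\in K}\gamma(L_u\cap L_v).
\]
Summing over all terms $\gamma$ and using \eqref{summary} gives $0\le6N-7N$, a contradiction.\done
\end{enumerate}

\paragraph{Proof of Theorem \ref{long}.} Take $Q$ from Lemma \ref{grid}. Let $R:\R^\T\to V$ round each coordinate down and then truncate it to $[1,|K|]$. Define
\[
\bar Q(p)=\int_{[0,1)^\T}Q\big(R(p+u)\big)\,du .
\]
This is the multilinear interpolation of $Q$. It is a supply function and agrees with $Q$ on $V$. Its sample at the prices $(p^k)_{k\in K}$ fails the test $r$, so no network generates that sample.

Now take any sample of $\bar Q$ with at most $d$ observations, and any test. For each $u$, the rankings of the sample are consistent with the shifted and rounded prices. The left side of \eqref{axiom} is therefore an average of left sides of short inequalities, and is nonnegative. By Theorem \ref{data}, a network generates the sample.\done

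\subsection{A Model for Gross Substitutes}

We finally ask what must be added to the model to remove the restrictions that go beyond gross substitutes. One joint constraint on shipments is enough.

A \emph{hub} is a supplier with a finite set $E$ of outlets and a normalized test $g$ on $E$. Outlet $e$ leads to an observed node $z(e)$ and has a connection function $G_e$. At prices $p$, the supplier chooses net shipments $x\in\mathcal B(g)$ to maximize $\sum_ex_eG_e(p_{z(e)})$. Writing $E_z$ for the set of outlets leading to $z$, her response is the set of resulting vectors $(x(E_z))_{z\in\T}$. Approximation by hubs is defined as in Definition \ref{approx}.

\begin{theorem}\label{hub}
A supply function on an open box is approximable by hubs if and only if it satisfies weak gross substitutes.
\end{theorem}

The proof is in Appendix \ref{hubproof}. The matroid-based valuation conjecture of \cite{OPL}, refuted in \cite{HLSV}, asked for an exact description of this kind for indivisible goods and quasilinear utility. Theorem \ref{hub} gives an approximate description for divisible goods, and it covers supply functions that are not the gradient of any function.

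\appendix

\section{Appendix: Proof of Theorem \ref{hub}}\label{hubproof}

\paragraph{Reduction to a grid.} Let $p'_z>p_z$ and $p'_w<p_w$ for all $w\ne z$. Let $\sigma$ and $\tau$ be rankings of the outlets consistent with their values $G_e$ at $p$ and at $p'$. If an outlet in $E_z$ is above an outlet outside $E_z$ in $\sigma$, then it is so in $\tau$. Lemma \ref{swap} gives $\phi^g(\tau)(E_z)\ge\phi^g(\sigma)(E_z)$. Taking convex combinations, all responses of a hub satisfy \eqref{pair}.

A supply function approximable by hubs therefore satisfies \eqref{pair}, and hence weak gross substitutes. For the converse, \eqref{pair} bounds each response by responses at nearby prices, as in the proof of Theorem \ref{function}. So it suffices to approximate $Q$ at the points of an arbitrary finite product grid. Index the grid by $i\in\{0,\dots,N\}^\T$, with $\T=\{1,\dots,n\}$. By weak gross substitutes, there is $C>0$ such that each function
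\[
W_z(i)=Ci_z-Q_z(i)
\]
is nondecreasing in all coordinates.

\paragraph{The constraint.} Fix a large integer $L$. There are two kinds of outlets. Each node $z$ has a set $A_z$ of $N$ \emph{flags}, and $A=\bigcup_zA_z$. There are also $nL$ \emph{ticks}, numbered $1,\dots,nL$, with tick $j$ leading to the node $z(j)\equiv j$ modulo $n$. For $S\subseteq E$, let $i_z(S)=|S\cap A_z|$, and let $t(S)$ be the largest $t$ such that $S$ contains ticks $1,\dots,t$. Set
\[
g_0(S)=C\sum_{\text{ticks }j\in S}i_{z(j)}(S)-\sum_{j\le t(S)}W_{z(j)}(i(S)).
\]
We bound the second differences of $g_0$ with respect to two distinct outlets.

\begin{itemize}
\item For a flag and a tick, the second sum contributes a nonpositive amount, since $t$ and each $W_z$ are nondecreasing. The first sum contributes $C$ if the two lead to the same node, and zero otherwise.
\item For two flags, the first sum contributes nothing. Neither does any complete round of $n$ ticks in the second sum, since $\sum_zW_z=C\sum_zi_z$ is linear. Fewer than $n$ terms remain, so the second difference is at most $D=4n\max_{z,i}|W_z(i)|$. This bound does not depend on $L$.
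\item For two ticks, let $M\ge0$ be any upper bound.
\end{itemize}

For $B\subseteq E$, the function $\kappa_B(S)=|S\cap B|\,|B\setminus S|$ has second difference $-2$ for two outlets in $B$, and zero otherwise. Let $\iota(S)$ count the pairs of ticks $j<j'$ with $j\notin S$ and $j'\in S$. It has second difference $-1$ for two ticks, and zero otherwise. Hence
\[
g=\frac1L\Big(g_0+C\sum_z\kappa_{E_z}+D\kappa_A+M\iota\Big)
\]
is submodular. Since $\sum_zQ_z=0$, the function $g_0$ vanishes on every set that contains no tick or all ticks. In particular $g$ is a normalized test.

\paragraph{The response.} Choose the connection functions so that, over the range of the grid, the values of the ticks lie in disjoint subintervals of $(-1,1)$, in decreasing order of their numbers. Let the $m$th flag of $z$ have value below $-1$ when $i_z<m$ and above $1$ when $i_z\ge m$. At the grid point $i$, every consistent ranking then lists first $i_z$ flags of each node $z$, next the ticks in order, and last the remaining flags.

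The weights are linear in the set function, so we can treat the four parts of $Lg$ separately. The part $g_0$ gives weight zero to the flags and weight $Q_{z(j)}(i)$ to tick $j$, for a total of $LQ_z(i)$ on $E_z$. Each $\kappa_{E_w}$ gives total weight zero to each $E_z$. The function $\iota$ vanishes on all top segments. The total weight that $D\kappa_A$ gives to $E_z$ is bounded independently of $L$. Every response at every grid point is therefore within $O(1/L)$ of $Q$.\done

\end{document}
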